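# Minimax Regret for Adversarial Linear Mixture MDPs at Every Number of Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic linear mixture Markov decision processes (MDPs) with unknown transitions, adaptively chosen rewards and full-information feedback. Let $d$ be the feature dimension, $H$ the horizon, $A$ the number of actions and $K$ the number of episodes. Existing regret bounds contain a term $d\sqrt{H^3K}$ and say nothing when $K\le d^2H$. We propose an algorithm, TREDS, whose regret is $\tilde O(\sqrt{dH^4K\log A})$ with high probability. The bound has no additive term and no dependence on the number of states, so a number of episodes linear in $d$ suffices for learning. Together with a second, variance-adaptive algorithm and a lower bound, it shows that the minimax regret is
$$\tilde\Theta\Big(\min\Big\{HK,\ \sqrt{H^3K\big(d\min\{d,H\log A\}+\log A\big)}\Big\}\Big)$$
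for every $K\ge1$. TREDS runs exponential weights over whole trajectories. It scores each trajectory by a bounded, nearly unbiased estimate computed from later episodes, and it uses no confidence set.

## 1 INTRODUCTION

A reinforcement learning (RL) agent must earn reward while it learns how its environment behaves. Often the dynamics are stable but the objective is not. Adversarial MDPs (Even-Dar et al., 2009) model this situation by fixing the transitions and letting an adversary choose the rewards.

For large state spaces, a common assumption is that the transition kernel is a linear mixture of $d$ known features. In this model, Cai et al. (2020) proved the first $\sqrt K$ regret bound under adversarial rewards. He, Zhou and Gu (2022) improved it with their algorithm POWERS, whose regret is
$$\tilde O\Big(d\sqrt{H^3K}+\sqrt{(d+\log A)H^4K}+d^2H^3+d^{2.5}H^{2.5}\Big).\tag{1.1}$$
This matches their lower bound $\Omega(d\sqrt{H^3K})$ when $K\ge d^3H^2$ and $d\ge\max\{H,\log A\}$. That lower bound, however, uses $2^{d-1}$ actions. With fewer actions one may hope for the $\sqrt d$ dependence of finite-armed linear bandits. The hardest range is $K<d^2H$, where the usual confidence sets are still too wide to give any regret guarantee.

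In this paper we determine the minimax regret, up to logarithmic factors, at every sample size. It equals
$$\mathfrak R=\min\Big\{HK,\ \sqrt{H^3K\big(d\min\{d,H\log A\}+\log A\big)}\Big\}.\tag{1.2}$$
Our main contribution is **TR**ajectory **E**xponential weights with **D**elayed **S**cores (TREDS). It attains (1.2) when $d\ge H\log A$, and its guarantee is nontrivial after $\tilde O(dH^2\log A)$ episodes. For $d\le H\log A$ we give a simpler method, **S**oft **O**ptimistic **L**ikelihood-based policy **O**ptimization (SOLO), which also adapts to the variance of the returns. We then prove a matching lower bound. TREDS is not computationally efficient, so its guarantee is a statistical one.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $[x]_{[a,b]}$ for the projection of $x$ onto $[a,b]$. For a distribution $q$, let $\langle q,f\rangle=\mathbb E_qf$. The Hellinger distance $D$ is defined by $D^2(p,p')=1-\sum\sqrt{pp'}$ and satisfies $D^2\le \mathrm{TV}\le\sqrt2D$. We fix $\delta\in(0,1)$ and set $\iota=\log(8dHK/\delta)$. The symbol $\lesssim$ hides absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\iota$, but in our bounds they never hide $\log A$.

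## 2 RELATED WORK

**RL with adversarial reward.** The closest results after (1.1) use occupancy measures. Ji et al. (2024) gave a horizon-free bound for homogeneous transitions. Li, Zhao and Zhou (2024) gave a dynamic regret bound whose static case is $\tilde O(d\sqrt{H^3K})$. Both are linear in $d$ and grow with $\log|\mathcal S|$.

The idea of evaluating a slowly changing policy from *future* episodes, and treating pending estimates as delayed feedback, is due to Kulkarni et al. (2026) and was refined by Levy et al. (2026). They study tabular and linear MDPs with bandit feedback and run one learner per state. TREDS borrows this idea. What we add is the use of weights over trajectories, the test function of Section 4.1, and a score whose expected delay is $\tilde O(dH)$, up to the error of a predictive model.

**RL with linear function approximation.** Linear mixture MDPs with fixed rewards were studied by Ayoub et al. (2020) and by Zhou, Gu and Szepesvári (2021). Zhou and Gu (2022) introduced uncertainty-aware regression weights, which inspire our proof of Lemma 6.7. Wang et al. (2024) obtained variance-dependent bounds from likelihood confidence sets and Hellinger distances for fixed rewards, and SOLO follows their approach. For linear bandits with $A$ arms, $\sqrt{dK\log A}$ regret is classical (Bubeck et al., 2012).

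**RL with policy optimization.** The soft Bellman update in SOLO goes back to Rawlik et al. (2012) and Azar et al. (2012). Li and Tsuchiya (2026) used its optimistic form in adversarial MDPs, and we use their telescoping argument. For known transitions, Schlisselberg et al. (2026) proved regret $O(\sqrt{H^3K\log A})$. The matching tree construction appears there and in Ji et al. (2024).

## 3 PRELIMINARIES

**Episodic adversarial MDPs.** The state space $\mathcal S$ is countable, the action set $\mathcal A$ has $A\ge2$ elements, and every episode starts at a fixed state $s_1$. The kernels $P_1,\dots,P_H$ are unknown. Before episode $k$, the adversary picks rewards $r_h^k:\mathcal S\times\mathcal A\to[0,1]$. These may depend on all earlier episodes, including the agent's coin flips. The agent picks a policy $\pi^k$, generates a trajectory $\tau^k$, and then sees all of $r^k$. Let $\mathcal F_k$ be generated by the first $k-1$ episodes together with $r^k$ and $\pi^k$.

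For a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$, write
$$z_h=(s_h,a_h),\qquad \tau_h=(s_1,a_1,\dots,s_h),\qquad\tau_h^+=(\tau_h,a_h).$$
Policies may depend on $\tau_h$, and $\pi[\tau]=\prod_h\pi(a_h|\tau_h)$. Let $q^\pi$ be the trajectory law of $\pi$ under the true kernels, and let $q_k=q^{\pi^k}$. For any law $q$, we write $q(\tau_h)$ for the probability of the prefix $\tau_h$. With $R_k(\tau)=H^{-1}\sum_hr_h^k(z_h)\in[0,1]$, the regret is
$$\mathrm{Regret}(K)=H\sup_\pi\sum_{k=1}^K\langle q^\pi-q_k,R_k\rangle .$$

**Definition 3.1.** The MDP is a $B$-bounded linear mixture MDP if $P_h(s'|z)=\langle\phi(s'|z),\theta_h\rangle$ for a known map $\phi$ into $\mathbb R^d$ and unknown vectors with $\|\theta_h\|_2\le B$. It is also required that $\phi_V(z)=\sum_{s'}\phi(s'|z)V(s')$ has norm at most $1$ for all $V:\mathcal S\to[0,1]$.

**A reference law.** Let $\Theta$ be the compact convex set of all $\theta$ with $\|\theta\|_2\le B$ for which $P_\theta=\langle\phi,\theta\rangle$ is a kernel. Let $d'\le d$ be the dimension of its span. Choose $\theta^{(1)},\dots,\theta^{(d')}\in\Theta$ with maximal absolute determinant in this span. This is a barycentric spanner (Awerbuch and Kleinberg, 2008): by Cramer's rule, each $\theta\in\Theta$ equals $\sum_jc_j\theta^{(j)}$ with $|c_j|\le1$. Hence $P_\theta\le dP^\circ$, where $P^\circ=\frac1{d'}\sum_jP_{\theta^{(j)}}$.

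Let $q^\circ$ be the trajectory law of the uniform policy under $P^\circ$. From now on, trajectories range over its support. With $L=H\log(dA)$, every policy satisfies $q^\pi\le e^Lq^\circ$. Jensen's inequality then gives, for bounded $F$,
$$\langle q^\pi,F\rangle\le L+\log\langle q^\circ,e^F\rangle.\tag{3.1}$$

**Value processes.** The value process of a bounded function $f$ under a policy $\pi$ and kernels $P'$ is defined backwards by
$$U(\tau_{H+1})=f(\tau),\quad U(\tau_h^+)=\sum_{s'}P'_h(s'|z_h)U(\tau_h^+,s'),\quad U(\tau_h)=\sum_a\pi(a|\tau_h)U(\tau_h,a).$$
We set $U=0$ on prefixes outside the support of $q^\circ$.

## 4 THE PROPOSED ALGORITHMS

Both algorithms use the likelihood $\mathcal L_{k,h}(\theta)=\prod_{i<k}P_\theta(s^i_{h+1}|z^i_h)$. Let $\mu$ be the uniform distribution on $\Theta$ within its affine hull. Set $\gamma=1+d\log(K+1)$ and $\beta=\gamma+\log(H/\delta)\le3d\iota$, and define
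$$Z_{k,h}=\int\mathcal L_{k,h}\,d\mu,\qquad \hat P_{k,h}=\frac1{Z_{k,h}}\int P_\theta\,\mathcal L_{k,h}(\theta)\,d\mu(\theta),$$
$$\mathcal C_{k,h}=\big\{\theta\in\Theta:\mathcal L_{k,h}(\theta)\ge e^{-\beta}\max\nolimits_\Theta\mathcal L_{k,h}\big\}.$$
The predictor $\hat P_{k,h}$ is Cover's (1991) universal portfolio. Let $\hat q_k$ be the law of $\pi^k$ under $\hat P_k$, and put
$$\varepsilon_k=\mathbb E_{q_k}\sum_h\mathrm{TV}\big(P_h(\cdot|z_h),\hat P_{k,h}(\cdot|z_h)\big).$$
Coupling the two trajectories stage by stage gives $\mathrm{TV}(q_k,\hat q_k)\le\varepsilon_k$.

**Lemma 4.1.** For any algorithm, the following hold on an event $\mathcal E$ of probability at least $1-3\delta$.

- (a) $\theta_h\in\mathcal C_{k,h}$ for all $k,h$.
- (b) $\sum_{i<k}D^2\big(P_\theta(\cdot|z_h^i),P_h(\cdot|z_h^i)\big)\le4\beta$ for all $k,h$ and $\theta\in\mathcal C_{k,h}$.
- (c) $\sum_k\varepsilon_k\le H\sqrt{2\beta K}$.

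Part (c) already scales as $\sqrt d$, but it only concerns the policies that are played. The difficulty is to compare them with policies that are not played.

### 4.1 TREDS

Set
$$G=100\iota,\qquad\kappa=\frac1{1024\iota},\qquad n=\Big\lceil\sqrt{dHK/(L+\iota)}\Big\rceil,\qquad\eta=\frac\kappa{2Gn}.$$
Split the episodes into consecutive blocks of length $n$, the last possibly shorter. For episode $k$, let $k_0$ be the first episode of its block, and let $n_k$ be the number of episodes left in the block, counting $k$.

Episode $k$ gives every trajectory $\tau$ a score $g_k(\tau)\in[-G,G]$ and a delay $\Delta_k(\tau)\in[n_k]$. Both become known before episode $k+\Delta_k(\tau)$. In the spirit of Exp3.P (Auer et al., 2002), we add a bonus and use $\tilde g_k=g_k+17\eta G^2\Delta_k$. Note that $|\tilde g_k|\le2G$.

**Algorithm 1 (TREDS), episode $k$.**

1. Set $w_k(\tau)\propto q^\circ(\tau)\exp\big(\eta\sum_{i:\,i+\Delta_i(\tau)\le k}\tilde g_i(\tau)\big)$.
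2. Let $\nu^k(a|\tau_h)=w_k(\tau_h,a)/w_k(\tau_h)$. Call $\nu=\nu^{k_0}$ the *anchor* of the block.
3. Let $\zeta(\tau)$ be the first $h\in[H]$ with $\big|\sum_{j<h}\log\frac{\nu^k(a_j|\tau_j)}{\nu(a_j|\tau_j)}\big|>\frac14$, or $H+1$ if there is none. Play the policy $\pi^k$ that follows $\nu^k$ at stages $h<\zeta$ and $\nu$ afterwards.
4. *Mark* the episode with probability $\nu[\tau^k]/(2\pi^k[\tau^k])$.
5. Observe $r^k$, build the test function below, and start the scoring procedure for every $\tau$.

**The test function.** The weights $w_k$ need not respect the true transitions, so implausible trajectories must be penalized. Let $\sigma(\tau)$ be the first $h\in[H]$ at which $h=\zeta$ or $w_k(\tau_h)>2\hat q_k(\tau_h)$, or $H+1$ if there is none. The *overweighted* trajectories are
$$\mathcal O=\{\tau:\sigma\le H,\ w_k(\tau_\sigma)>2\hat q_k(\tau_\sigma)\}.$$
Let $f=2$ on $\mathcal O$ and $f=R_k$ elsewhere. The test function $U\in[0,2]$ is the value process of $f$ under $(\pi^k,\hat P_k)$. Its features are
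$$x_h(\tau)=\sum_{s'}\phi(s'|z_h)U(\tau_h^+,s').$$
The true conditional mean of $U(\tau_{h+1})$ given $\tau_h^+$ is $u_h(\tau)=\langle x_h(\tau),\theta_h\rangle$. The objects $\zeta,\sigma,U,x_h$ are $\mathcal F_k$-measurable, and we suppress their index $k$.

**The scoring procedure.** The ideal score is $R_k+\sum_{h<\sigma}(u_h-U(\tau_{h+1}))$. The added sum is a control variate, as in doubly robust evaluation (Jiang and Li, 2016), and has mean zero under every $q^\pi$. We estimate $u_h$ from marked episodes in the disjoint windows
$$I_j=\{k+2^j-1,\dots,k+2^{j+1}-2\},\qquad j=0,\dots,J,$$
where $J$ is the largest integer with $2^{J+1}-1\le n_k$. Thus $J+1\le2\iota$ and $2^J>n_k/4$. With $\min\emptyset=\infty$, define
$$\ell_{j,h}(\tau)=\min\Big\{\sum_ic_i^2:\sum_{i\in I_j\text{ marked}}c_i\,x_h(\tau^i)=x_h(\tau)\Big\}.$$
Start with $j=b=M=0$. For $h=1,\dots,\sigma(\tau)-1$, do the following.

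- (S1) While $b+\ell_{j,h}(\tau)>1$: terminate if $j=J$, and otherwise set $j\leftarrow j+1$, $b\leftarrow0$.
- (S2) Let $c$ attain $\ell_{j,h}(\tau)$. Set $b\leftarrow b+\ell_{j,h}(\tau)$ and $M\leftarrow M+\sum_ic_iU(\tau^i_{h+1})-U(\tau_{h+1})$.
- (S3) Terminate if $|M|>80\iota$.

On termination, or when the loop ends, output
$$g_k(\tau)=[R_k(\tau)+M]_{[-G,G]},\qquad\Delta_k(\tau)=2^{j+1}-1.$$
The procedure reads the windows in order and waits for each one to finish. Hence the event $\{k+\Delta_k(\tau)\le k'\}$, and the outputs on that event, are known before episode $k'$.

### 4.2 SOLO

**Algorithm 2 (SOLO).** Start the first phase with $\eta=1$ and the uniform policy. In episode $k$:

1. Play $\pi^k$ and observe $r^k$. With $V_{k,H+1}=0$, compute for $h=H,\dots,1$
$$Q_{k,h}(z)=\frac{r_h^k(z)}H+\max_{\theta\in\mathcal C_{k,h}}\langle\phi_{V_{k,h+1}}(z),\theta\rangle,\qquad V_{k,h}(s)=\frac1\eta\log\sum_a\pi_h^k(a|s)e^{\eta Q_{k,h}(s,a)}.$$
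2. Set $\pi_h^{k+1}(a|s)=\pi_h^k(a|s)e^{\eta(Q_{k,h}(s,a)-V_{k,h}(s))}$.
3. Let $\tilde P_{k,h}(\cdot|z)$ be a maximizing distribution in Step 1, and let $\tilde q_k$ be the law of $\pi^k$ under $\tilde P_k$. Put $\Gamma_k=V_{k,1}(s_1)-\langle\tilde q_k,R_k\rangle$.
4. If the sum of $\Gamma_i$ over the current phase exceeds $H\log A/\eta$, start a new phase: halve $\eta$ and reset the policy to uniform. All transition data are kept.

### 4.3 Computational complexity

SOLO plays Markov policies. For finite $\mathcal S$ it solves $H|\mathcal S|A$ convex programs of dimension $d$ per episode, since the likelihood is log-concave. TREDS plays history-dependent policies. A direct implementation enumerates trajectories and takes time exponential in $H$.

## 5 MAIN RESULTS

**Theorem 5.1.** For every linear mixture MDP, every adaptive adversary and every $K\ge1$, with probability at least $1-6\delta$, TREDS satisfies
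$$\mathrm{Regret}(K)\lesssim\iota^2\sqrt{dH^3K\big(H\log(dA)+\iota\big)}=\tilde O\big(\sqrt{dH^4K\log A}\big).$$

**Remark 5.2.** The bound has no lower-order term and does not involve $|\mathcal S|$ or $B$. When $dH^2\log A\ll K\le d^2H$, the regret is much smaller than $HK$, whereas any bound containing $d\sqrt{H^3K}$ is vacuous. We know of no earlier guarantee of this kind, even for a fixed known reward. The proof uses only $R_k\in[0,1]$, so it also covers rewards that are arbitrary functions of the trajectory.

**Theorem 5.3.** Let $\mathcal V=\sum_k\mathrm{Var}_{q_k}(HR_k)$. In the same setting, with probability at least $1-4\delta$, SOLO satisfies
$$\mathrm{Regret}(K)\lesssim\sqrt{H(d^2\iota^2+\log A)\,\mathcal V}+H^2(d^2\iota^2+\log A).$$
In particular, $\mathrm{Regret}(K)\lesssim\sqrt{H^3K(d^2\iota^2+\log A)}$ for every $K\ge1$.

**Remark 5.4.** Compared with (1.1), this removes $\sqrt{dH^4K}$ and both additive terms, and it saves a factor $\sqrt H$ in the $\log A$ term. The algorithm does not need to know $\mathcal V$.

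**Theorem 5.5.** Let $d\ge3$, $H\ge4$, $A\ge2$ and $K\ge1$. For every algorithm, there are a finite $B$-bounded linear mixture MDP and a fixed reward sequence such that the following hold.

- (a) $\mathbb E\,\mathrm{Regret}(K)\gtrsim\mathfrak R$ if $B\ge\sqrt d$, or if $B\ge2$ and $K\ge d^2H$.
- (b) $\mathbb E\,\mathrm{Regret}(K)\gtrsim\mathfrak R/\sqrt{\log d}$ if $B\ge2$ and $d\le A^{\lfloor H/4\rfloor}$.

Run TREDS if $d>H\log A$ and SOLO otherwise, with $\delta=1/(2K)$. The failure event then adds at most $3H\lesssim\mathfrak R$ to the expected regret, which gives the following.

**Corollary 5.6.** For all $d\ge3$, $H\ge4$, $A\ge2$ and $K\ge1$, the minimax expected regret over linear mixture MDPs is $\tilde\Theta(\mathfrak R)$, against oblivious and adaptive adversaries alike. The same holds over $B$-bounded MDPs under any of the conditions of Theorem 5.5.

## 6 PROOF OVERVIEW

This section states the lemmas behind the upper bounds. All proofs are in the appendices. For TREDS, write
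$$\bar g_k=\mathbb E[g_k|\mathcal F_k],\qquad \mathcal D=\sum_k\langle w_k,\Delta_k\rangle.$$

**Step 1: Independent data despite an adaptive adversary.** The weights move little within a block, so marking is exact rejection sampling from the anchor.

**Lemma 6.1.** Let $i\le k$ lie in one block. Then $w_k\le2w_i$, $\frac23\le\pi^k[\tau]/\nu[\tau]\le\frac32$, and $w_k(\zeta\le H)\le6e^{-\iota}$. Given $\mathcal F_k$, episodes $k,\dots,k+n_k-1$ are marked independently with probability $\frac12$. Given also the marks, the marked trajectories are independent with law $q^\nu$.

**Step 2: Bounding the bias and the delay.** Before time $\sigma$, the weights are dominated by $2\hat q_k$, so the agent's own data cover them. The payoff $2$ on $\mathcal O$ makes stopping on an overweighted prefix cost nothing.

**Lemma 6.2.** For all $k$ and $\pi$,
$$\langle q^\pi,R_k-\bar g_k\rangle\le\frac1K,\qquad\langle w_k,\bar g_k\rangle-\langle q_k,R_k\rangle\lesssim\iota\Big(\varepsilon_k+\frac{dH}{n_k}\Big).$$

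**Lemma 6.3.** With probability at least $1-\delta$, $\mathcal D\lesssim dH\iota K+n^2\iota+n\sum_k\varepsilon_k$.

**Step 3: Learning from delayed scores.** Scores of different episodes share data. Their correlation and the cost of their late arrival are both controlled by the total delay.

**Lemma 6.4.** For any $\mathcal F_k$-measurable trajectory laws $p_k$ and either sign,
$$\mathbb E\exp\Big(\pm\eta\sum_k\langle p_k,g_k-\bar g_k\rangle-17\eta^2G^2\sum_k\langle p_k,\Delta_k\rangle\Big)\le1.$$

**Lemma 6.5.** For every $\pi$, $\sum_k\langle q^\pi-w_k,\tilde g_k\rangle\le L/\eta+26\eta G^2\mathcal D$.

TREDS thus behaves like an algorithm for $e^L$ experts with average delay $dH$, whose regret is about $\sqrt{L\cdot dH\cdot K}$.

**Step 4: Bounding the optimism of SOLO.** Define
$$\chi(p',p)=\sum_{s'}\frac{(p'-p)^2}{p+|p'-p|},\qquad \omega_{k,h}(z)=\sup_{\theta\in\mathcal C_{k,h}}\chi\big(P_\theta(\cdot|z),P_h(\cdot|z)\big),$$
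with $0/0=0$. Note that $\omega_{k,h}\le2$. Let $\Omega_k=\mathbb E_{q_k}\sum_h\omega_{k,h}(z_h)$.

**Lemma 6.6.** For every $f$ with values in $[0,1]$, $|\langle\tilde q_k-q_k,f\rangle|\le3\sqrt{\Omega_k\mathrm{Var}_{q_k}f}+8\Omega_k$.

**Lemma 6.7.** With probability at least $1-4\delta$, the event $\mathcal E$ holds and $\sum_k\Omega_k\lesssim Hd^2\iota^2$.

## 7 CONCLUSION AND FUTURE WORK

We determined the minimax regret of adversarial linear mixture MDPs for every number of episodes, up to logarithmic factors. With few actions, learning begins after a number of episodes linear in $d$. Two questions remain. The first is whether Theorem 5.1 can be achieved in polynomial time with Markov policies. The second concerns a corner that our lower bound does not cover, where $B<\sqrt d$, $d>A^{\lfloor H/4\rfloor}$ and $K<d^2H$ all hold.

## A PROOF OF THE MAIN RESULTS

### A.1 Proof of Theorem 5.1

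If $K<dH(L+\iota)$, the claim follows from $\mathrm{Regret}(K)\le HK$. Otherwise $n\le K$ and $n\le2\sqrt{dHK/(L+\iota)}$.

Apply Lemma 6.4 with the minus sign and with every $p_k$ equal to the point mass at $\tau$. Averaging over $\tau\sim q^\circ$ gives
$$\mathbb E\big\langle q^\circ,e^{\eta\sum_k(\bar g_k-\tilde g_k)}\big\rangle\le1.$$
By Markov's inequality and (3.1), with probability at least $1-\delta$, simultaneously for all $\pi$,
$$\sum_k\langle q^\pi,\bar g_k-\tilde g_k\rangle\le(L+\iota)/\eta.\tag{A.1}$$
Next apply Lemma 6.4 with the plus sign and $p_k=w_k$. With probability at least $1-\delta$,
$$\sum_k\langle w_k,\tilde g_k-\bar g_k\rangle\le34\eta G^2\mathcal D+\iota/\eta.\tag{A.2}$$
Now decompose
$$\begin{aligned}\langle q^\pi-q_k,R_k\rangle={}&\langle q^\pi,R_k-\bar g_k\rangle+\langle q^\pi,\bar g_k-\tilde g_k\rangle+\langle q^\pi-w_k,\tilde g_k\rangle\\&+\langle w_k,\tilde g_k-\bar g_k\rangle+\big(\langle w_k,\bar g_k\rangle-\langle q_k,R_k\rangle\big).\end{aligned}$$
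Sum over $k$. Lemma 6.2 bounds the first and last terms. The middle three are bounded by (A.1), Lemma 6.5 and (A.2). Since $\sum_k1/n_k\le2\iota K/n$,
$$\frac{\mathrm{Regret}(K)}H\lesssim\frac{L+\iota}\eta+\eta G^2\mathcal D+\iota\sum_k\varepsilon_k+\frac{\iota^2dHK}n.$$
We have $1/\eta\lesssim\iota^2n$ and $\eta G^2\le1/n$. Lemmas 6.3 and 4.1(c) therefore give
$$\frac{\mathrm{Regret}(K)}H\lesssim\iota^2\Big(n(L+\iota)+\frac{dHK}n\Big)+\iota H\sqrt{d\iota K}\lesssim\iota^2\sqrt{dHK(L+\iota)},$$
where the last step uses $L\ge H\log2$. The failure probabilities add up to $6\delta$. ∎

### A.2 Proof of Theorem 5.3

Work on the event of Lemma 6.7. Put $L_0=H\log A$, $\Omega=\sum_k\Omega_k$ and $\tilde{\mathcal V}=\sum_k\mathrm{Var}_{\tilde q_k}(R_k)$.

Since $\theta_h\in\mathcal C_{k,h}$, we have $r_h^k/H\le Q_{k,h}-P_hV_{k,h+1}$. Telescoping over $h$ gives
$$\langle q^\pi,R_k\rangle-V_{k,1}(s_1)\le\mathbb E_{q^\pi}\sum_h\big(Q_{k,h}(z_h)-V_{k,h}(s_h)\big).$$
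Over one phase, $\sum_k\eta(Q_{k,h}-V_{k,h})$ is the logarithm of a probability divided by $1/A$, so it is at most $\log A$. The left side therefore sums to at most $L_0/\eta$ over the phase.

Backward induction with Jensen's inequality gives $e^{\eta V_{k,1}(s_1)}\le\langle\tilde q_k,e^{\eta R_k}\rangle$. Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that $\Gamma_k\le\eta\mathrm{Var}_{\tilde q_k}(R_k)\le\frac14$. By the restart rule, a phase contributes at most $2L_0/\eta+\frac14\le3L_0/\eta$ to $\sum_k\langle q^\pi-\tilde q_k,R_k\rangle$.

Let $\eta_*$ be the last rate used. If $\eta_*<1$, the previous phase ended, so $2\eta_*\tilde{\mathcal V}>L_0/(2\eta_*)$. Summing the geometric series over phases,
$$\sum_k\langle q^\pi-\tilde q_k,R_k\rangle\le6L_0/\eta_*\le6L_0+12\sqrt{L_0\tilde{\mathcal V}}.$$
Apply Lemma 6.6 to $f=(R_k-\langle q_k,R_k\rangle)^2$, whose variance under $q_k$ is at most $\mathrm{Var}_{q_k}R_k$. This gives $\tilde{\mathcal V}\lesssim\mathcal V/H^2+\Omega$. Applied to $f=R_k$, the lemma and the Cauchy–Schwarz inequality give $\sum_k\langle\tilde q_k-q_k,R_k\rangle\lesssim\sqrt{\Omega\mathcal V}/H+\Omega$. Hence
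$$\mathrm{Regret}(K)\lesssim\sqrt{(L_0+\Omega)\mathcal V}+H(L_0+\Omega),$$
and Lemma 6.7 yields the first claim. The second follows from $\mathcal V\le H^2K$, $\mathrm{Regret}(K)\le HK$ and $\min\{K,x\}\le\sqrt{Kx}$. ∎

### A.3 Proof of Theorem 5.5

Let $H_0=\lfloor H/4\rfloor$. In both constructions, non-absorbing states record the stage, and reward is paid only in the last $H_0$ stages.

**Adversarial rewards.** We use the tree construction cited in Section 2. Transitions are deterministic, with $\phi=(P,\mathbf 0)$ and $\theta_h=(1,\mathbf 0)$. The first $H_0$ actions select a string of $b_0=\min\{K,\lfloor H_0\log_2A\rfloor\}$ bits, which the state remembers.

Take $b_0$ segments of $\lfloor K/b_0\rfloor$ episodes, and give zero reward in any leftover episodes. In each episode of segment $j$, draw a fresh fair bit and pay $H_0$ in total to the strings whose $j$-th bit equals it. The agent earns $H_0/2$ per such episode in expectation, while the best string takes the majority bit of each segment. By Khintchine's inequality, the expected regret is at least a constant times
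$$H\sqrt{b_0K}\gtrsim\min\big\{HK,\sqrt{H^3K\log A}\big\}.\tag{A.3}$$

**Unknown transitions.** We embed copies of a multi-task bandit (see Cohen et al., 2017). Take integers $b,p\ge1$ and $m\ge2$ with $bpm\le d-1$ and $m^p\le A^{H_0}$. Put
$$\epsilon=\min\Big\{\frac14,\ \frac p8\sqrt{\frac{bH_0m}K}\Big\}.$$
The first transition draws a context $(t,i)\in[H_0]\times[b]$ uniformly. The next $H_0$ actions select $y\in[m]^p$ through a fixed surjection, and the state remembers $(t,i,y)$. At stage $H_0+1+t$, the agent moves to a good absorbing state with probability
$$\frac12+\frac\epsilon p\sum_{l=1}^p\mathbb 1\{y_l=y^*_{t,i,l}\},$$
and to a bad absorbing state otherwise. The good state pays $H_0$ in total. The entries of $y^*$ are independent and uniform on $[m]$.

To define the features, let $P^0$ be the kernel with $\epsilon=0$. The first coordinate of $\phi$ is $P^0/\sqrt2$. The other coordinates are $\pm(2p)^{-1/2}\sum_l\mathbf e_{i,l,y_l}$ on the above moves to the good and bad state respectively, and zero elsewhere. Then $\|\phi_V\|_2\le1$. Take
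$$\theta_{H_0+1+t}=\Big(\sqrt2,\ \epsilon\sqrt{2/p}\sum_{i,l}\mathbf e_{i,l,y^*_{t,i,l}}\Big),$$
and $\theta_h=(\sqrt2,\mathbf 0)$ at the other stages. These define valid kernels, and $\|\theta_h\|_2^2\le2+2b\epsilon^2$.

Fix $(t,i,l)$ and all other entries of $y^*$. Let $\bar\pi_u$ be the average over $k$ of the probability that $\pi^k$ selects $y_l=u$ in context $(t,i)$, so that $\sum_u\bar\pi_u=1$. Let $\mathbb P_u$ be the law of the interaction when $y^*_{t,i,l}=u$. Let $\mathbb P_0$ be its law when the corresponding indicator is deleted. All success probabilities lie in $[\frac12,\frac34]$, so the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le\frac K{bH_0}\cdot\frac{16\epsilon^2}{3p^2}\,\mathbb E_0\bar\pi_u\le\frac m{12}\,\mathbb E_0\bar\pi_u.$$
By the inequalities of Pinsker and Jensen, $\frac1m\sum_u\mathbb E_u\bar\pi_u\le\frac1m+\sqrt{1/24}\le\frac34$. The regret equals $H_0K\epsilon$ times the average over $(t,i,l)$ of $1-\bar\pi_{y^*_{t,i,l}}$. Its expectation is therefore at least
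$$H_0K\epsilon/4\gtrsim\min\big\{HK,\sqrt{H^3K\cdot bpm\cdot p}\big\}.\tag{A.4}$$

For (a), take
$$m=2,\qquad p=\min\big\{\lfloor\tfrac{d-1}2\rfloor,\lfloor H_0\log_2A\rfloor\big\},\qquad b=\lfloor\tfrac{d-1}{2p}\rfloor.$$
Then $bpm\gtrsim d$ and $p\gtrsim\min\{d,H\log A\}$. Moreover, $2+2b\epsilon^2$ is always at most $d$, and it is at most $4$ when $K\ge d^2H$.

For (b), take
$$b=1,\qquad p=\min\big\{\lfloor\tfrac{d-1}2\rfloor,\lfloor\tfrac{H_0\log A}{\log d}\rfloor\big\},\qquad m=\lfloor\tfrac{d-1}p\rfloor.$$
Then $bpm\gtrsim d$, $p\gtrsim\min\{d,H\log A\}/\log d$ and $\|\theta_h\|_2\le2$.

In each case, use the construction with the larger of the bounds (A.3) and (A.4), and fix a realization whose expected regret is at least the average. ∎

## B PROOF OF LEMMAS IN SECTIONS 4 AND 6

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$. We also use the following consequence for adapted $X_i\in[0,b]$ with conditional means $\bar X_i$. Each of
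$$\sum X_i\le2\sum\bar X_i+b\log\tfrac1\delta,\qquad\sum\bar X_i\le2\sum X_i+2b\log\tfrac1\delta\tag{B.1}$$
holds with probability at least $1-\delta$. This follows from $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

The next lemma is a John–Nirenberg type bound. It does not depend on the number of steps.

**Lemma B.1.** Let $M_t\in[0,1]$ be a martingale with increments $\xi_t$, and let $v_t=\mathbb E_{t-1}\xi_t^2$. Let $X_t$ be adapted, with $|X_t|\le|\xi_t|$ and $|\mathbb E_{t-1}X_t|\le v_t$. Then $\Pr(\max_t|\sum_{j\le t}X_j|\ge32\iota)\le3e^{-\iota}$.

*Proof.* Let $Y_t=\pm X_t/32-(M_t^2-M_{t-1}^2)/8$. Then $|Y_t|\le\frac9{32}|\xi_t|$ and $\mathbb E_{t-1}Y_t\le-\frac3{32}v_t$. Hence
$$\mathbb E_{t-1}e^{Y_t}\le1-\tfrac3{32}v_t+\tfrac{81}{1024}v_t\le1.$$
Also $\sum_{j\le t}Y_j\ge\pm\frac1{32}\sum_{j\le t}X_j-\frac18$. Apply Ville's inequality for both signs and use $2e^{1/8}\le3$. ∎

### B.1 Proof of Lemma 4.1

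Fix $h$ and drop it from $\mathcal L$, $Z$ and $\hat P$. Let $\lambda=1/(K+1)$. Following Blum and Kalai (1999), consider $\Theta_\theta=(1-\lambda)\theta+\lambda\Theta$. This set has $\mu$-measure at least $\lambda^d$, and $\mathcal L_k\ge\mathcal L_k(\theta)/e$ on it. Hence
$$Z_k\ge e^{-\gamma}\max\nolimits_\Theta\mathcal L_k\qquad\text{for all }k\le K+1.\tag{B.2}$$
Each use of Ville's inequality below fails with probability at most $\delta/H$.

(a) The supermartingale $Z_k/\mathcal L_k(\theta_h)$ stays below $H/\delta$. Combine this with (B.2).

(b) Let $S_k(\theta)$ be the sum in the statement. Since $(1-D^2)e^{D^2}\le1$, the process
$$\int\sqrt{\mathcal L_k(\theta')/\mathcal L_k(\theta_h)}\;e^{S_k(\theta')}\,d\mu(\theta')$$
is a supermartingale, and it stays below $H/\delta$. Take $\theta\in\mathcal C_{k,h}$ and $\theta'\in\Theta_\theta$. The likelihood ratio is at least $e^{-1-\beta}$. Also $D^2(P_\theta,P_{\theta'})\le\lambda$ at every $z$, so the triangle inequality gives $S_k(\theta')\ge S_k(\theta)/2-1$. Restricting the integral to $\Theta_\theta$ yields $S_k(\theta)/2\le\beta+(1+\beta)/2\le2\beta$.

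(c) Let $d_k=\mathbb E_{q_k}D^2(\hat P_k(\cdot|z_h),P_h(\cdot|z_h))$. Since $Z_{k+1}/Z_k=\hat P_k(s_{h+1}^k|z_h^k)$, the process $\sqrt{Z_k/\mathcal L_k(\theta_h)}\exp(\sum_{i<k}d_i)$ is a supermartingale. By (B.2), $\sum_kd_k\le\gamma/2+\log(H/\delta)\le\beta$. Now use $\mathrm{TV}\le\sqrt2D$ and the Cauchy–Schwarz inequality, and sum over $h$. ∎

### B.2 Proof of Lemma 6.1

All scores from earlier blocks have arrived by episode $k_0$. So $w_k\propto w_ie^F$ with $|F|\le2\eta Gn=\kappa$, and $w_k\le e^{2\kappa}w_i\le2w_i$.

Take $i=k_0$. Let $\Lambda\in[e^{-\kappa},e^\kappa]$ be the conditional expectation of $e^F$ under $w_{k_0}$ given a prefix. Then
$$\frac{\nu^k(a_h|\tau_h)}{\nu(a_h|\tau_h)}=\frac{\Lambda(\tau_h^+)}{\Lambda(\tau_h)}=:1+y_h.$$
Each such ratio lies in $[e^{-2\kappa},e^{2\kappa}]$. By the definition of $\zeta$, $|\log(\pi^k[\tau]/\nu[\tau])|\le\frac14+2\kappa\le\log\frac32$.

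Under $w_{k_0}$, the process $(\Lambda-e^{-\kappa})/(3\kappa)$ is a $[0,1]$-valued martingale along $\tau_1,\tau_1^+,\tau_2,\dots$. At an action step with increment $\xi$, the variable $y_h$ is centered and $|y_h|\le4\kappa|\xi|$. Let $X=\log(1+y_h)/(8\kappa)$ at action steps and $X=0$ at the other steps. For $|y|\le\frac12$ we have $|\log(1+y)|\le2|y|$ and $|\log(1+y)-y|\le y^2$, so Lemma B.1 applies. Since $\frac1{32\kappa}=32\iota$, it gives $w_{k_0}(\zeta\le H)\le3e^{-\iota}$. Thus $w_k(\zeta\le H)\le6e^{-\iota}$.

Finally, let $Y_i=\tau^i$ if episode $i$ is marked and $Y_i=\bot$ otherwise. For every $i$ in the block,
$$\Pr(Y_i=\tau|\mathcal F_i)=q_i(\tau)\frac{\nu[\tau]}{2\pi^i[\tau]}=\frac12q^\nu(\tau).$$
This law is fixed at the start of the block, and $Y_i$ is $\mathcal F_{i+1}$-measurable. So, given $\mathcal F_k$, the variables $Y_k,\dots,Y_{k+n_k-1}$ are independent with this law. ∎

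### B.3 Proof of Lemma 6.2

Condition on $\mathcal F_k$. The score $g_k$ then depends only on $Y_k,\dots,Y_{k+n_k-1}$, which we call the data. Whenever $\tau$ is random below, it is drawn independently of the data.

**Noise.** Fix $\tau$. Let $\mathcal G_h$ be generated by the marks and by the prefixes $(\tau^i)_h^+$ of the marked episodes. Whether (S2) is executed at stage $h$ is $\mathcal G_h$-measurable, and so are its coefficients $c$. By Lemma 6.1, given $\mathcal G_h$, the next states of the marked episodes are independent draws from $P_h$.

Let $N_h=\sum_ic_i(U(\tau^i_{h+1})-u_h(\tau^i))$ if (S2) is executed at stage $h$, and $N_h=0$ otherwise. Since $\sum_ic_ix_h(\tau^i)=x_h(\tau)$, an executed stage adds
$$u_h(\tau)-U(\tau_{h+1})+N_h\tag{B.3}$$
to $M$. By Hoeffding's lemma, $N_h$ is conditionally centered and sub-Gaussian with variance proxy $\sum_ic_i^2$. By (S1), these proxies total at most $1$ per window, and hence at most $2\iota$ overall. So $N^*=\max_t|\sum_{h\le t}N_h|$ satisfies $\Pr(N^*>x)\le2e^{-x^2/(4\iota)}$. In particular,
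$$\mathbb E\sum_hN_h=0,\qquad\Pr(N^*>4\iota)\le2e^{-4\iota},\qquad\mathbb E(N^*-4\iota)_+\le2e^{-4\iota}.\tag{B.4}$$

**The comparator.** Draw $\tau\sim q^\pi$ and add $\tau_h^+$ to $\mathcal G_h$. Each increment (B.3) then has conditional mean zero, so $\mathbb EM=0$. Before its last increment $|M|\le80\iota$, and that increment has size at most $2+2N^*$. Clipping therefore changes $R_k+M$ by at most $2(N^*-4\iota)_+$. By (B.4), the bias is at most $4e^{-4\iota}\le1/K$. This proves the first claim.

**Change of measure.** Call a set of trajectories *early* if it has the form $\bigcup_h\{h<\sigma,\ \tau_h^+\in T_h\}$ for some sets of prefixes $T_h$. For $h<\sigma$ we have $w_k(\tau_h)\le2\hat q_k(\tau_h)$ and $\pi^k(\cdot|\tau_h)=\nu^k(\cdot|\tau_h)$. Therefore $w_k(\tau_h^+)\le2\hat q_k(\tau_h^+)$. Partitioning an early set $E$ by the first $h$ at which it occurs gives
$$w_k(E)\le2\hat q_k(E)\le2q_k(E)+2\varepsilon_k\le3q^\nu(E)+2\varepsilon_k.\tag{B.5}$$

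**Coverage.** Let $E_j=\{\tau:\sum_{h<\sigma}\ell_{j,h}(\tau)>1\}$. For fixed data this set is early. The test in (S1) can trigger on window $j$ only if $\tau\in E_j$. We claim that
$$\mathbb E\,q^\nu(E_j)\le4dH2^{-j}.\tag{B.6}$$
Suppose that $I_j$ has $m$ marked episodes, and draw $\tau\sim q^\nu$. Let $X$ be the $d\times(m+1)$ matrix whose column $0$ is $x_h(\tau)$ and whose other columns are the marked features. Let $\Pi$ be the orthogonal projector onto its row space. Then
$$1-\Pi_{00}=\sup_{v\in\ker X,\ \|v\|_2\le1}v_0^2=\frac1{1+\ell_{j,h}(\tau)}.$$
The columns are exchangeable and $\operatorname{tr}\Pi\le d$. So
$$\mathbb E\min\{1,\ell_{j,h}\}\le2\,\mathbb E\,\Pi_{00}\le\frac{2d}{m+1}.$$
Since $m\sim\mathrm{Bin}(2^j,\frac12)$, we have $\mathbb E\frac1{m+1}\le2^{1-j}$. Finally, $\mathbb 1_{E_j}\le\sum_h\min\{1,\ell_{j,h}\}$, which proves (B.6).

**The score under the predicted model.** Let $\alpha_h=U(\tau_h^+)-U(\tau_h)$ and
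$$g^0=R_k+\sum_{h<\sigma}\big(U(\tau_h^+)-U(\tau_{h+1})\big)=U(\tau_1)+\big(R_k-U(\tau_\sigma)\big)+\sum_{h<\sigma}\alpha_h.$$
We bound the three terms on the right under $w_k$.

- The set $\mathcal O$ is a disjoint union of overweighted prefixes, so $2\hat q_k(\mathcal O)\le w_k(\mathcal O)$. Hence $U(\tau_1)=\langle\hat q_k,f\rangle\le\langle q_k,R_k\rangle+\varepsilon_k+w_k(\mathcal O)$.
- We have $U(\tau_\sigma)=2$ on $\mathcal O$, and $U(\tau_\sigma)=R_k$ if $\sigma=H+1$. Hence $R_k-U(\tau_\sigma)\le-\mathbb 1_{\mathcal O}+\mathbb 1\{\zeta\le H\}$.
- Before $\sigma$, the actions under $w_k$ follow $\pi^k$. Hence $\sum_{h<\sigma}\alpha_h$ has mean zero.

The two occurrences of $w_k(\mathcal O)$ cancel, and Lemma 6.1 gives
$$\langle w_k,g^0\rangle\le\langle q_k,R_k\rangle+\varepsilon_k+6e^{-\iota}.\tag{B.7}$$

**The actual score.** Let $e_h=u_h(\tau)-U(\tau_h^+)$ and $\bar e=\sum_{h<\sigma}|e_h|$. Since $U\in[0,2]$, we have $\langle q_k,\bar e\rangle\le2\varepsilon_k$. The sets $\{\bar e>x\}$ are early, so integrating (B.5) over $x\in[0,1]$ gives
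$$\langle w_k,\min\{1,\bar e\}\rangle\le6\varepsilon_k.\tag{B.8}$$
Draw $\tau\sim w_k$, and let $\mathcal B$ be the union of the following four events.

- $\mathcal B_1=\{\max_{t<\sigma}|\sum_{h\le t}\alpha_h|>64\iota\}$. This set is early, and $U/2$ is a $[0,1]$-valued martingale under $\hat q_k$. By Lemma B.1 and (B.5), its probability is at most $6e^{-\iota}$.
- $\{\bar e>1\}$, which has probability at most $6\varepsilon_k$ by (B.8).
- $\{N^*>4\iota\}$, which has probability at most $2e^{-4\iota}$ by (B.4).
- $\{\tau\in E_J\}$, which has probability at most $48dH/n_k+2\varepsilon_k$ by (B.5) and (B.6).

After stage $t$ is executed,
$$M=U(\tau_1)-U(\tau_{t+1})+\sum_{h\le t}(\alpha_h+e_h+N_h).$$
Outside $\mathcal B$, this has size at most $68\iota+3\le80\iota$, and (S1) never terminates the procedure. So all stages are executed, nothing is clipped, and $g_k=g^0+\sum_{h<\sigma}(e_h+N_h)$. In all cases, therefore,
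$$g_k\le g^0+\min\{1,\bar e\}+\sum_hN_h+\mathbb 1_{\mathcal B}\big(G+|g^0|+N^*\big).$$
Here $|g^0|\le64\iota+3$ outside $\mathcal B_1$, and $|g^0|\le2H+1$ always. Also $N^*\le4\iota+(N^*-4\iota)_+$. Take expectations and use (B.4), (B.7), (B.8) and $He^{-\iota}\le1/n_k$. This proves the second claim. ∎

### B.4 Proof of Lemma 6.3

The procedure leaves window $j$ only on $E_j$, so $\Delta_k\le1+\sum_{j<J}2^{j+1}\mathbb 1_{E_j}$. Let $b_k=\sum_{j<J}2^{j+1}q^\nu(E_j)$, which lies in $[0,n]$. By (B.5) and (B.6),
$$\langle w_k,\Delta_k\rangle\le1+2n\varepsilon_k+3b_k,\qquad \mathbb E[b_k|\mathcal F_k]\le16dH\iota.$$
The sum of $b_k$ over a block lies in $[0,n^2]$ and is determined when the block ends. Applying (B.1) to these block sums gives $\sum_kb_k\le32dH\iota K+n^2\iota$ with probability at least $1-\delta$. ∎

### B.5 Proof of Lemma 6.4

It suffices to treat one block conditionally on $\mathcal F_{k_0}$, because its scores are determined when it ends. With sums over the block, put
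$$y_k=\pm\langle p_k,g_k-\bar g_k\rangle,\qquad X=\eta\sum_ky_k,\qquad W=\eta^2G^2\sum_k\langle p_k,\Delta_k\rangle.$$
Then $|y_k|\le2G$, $\mathbb E[y_k|\mathcal F_k]=0$, $|X|\le\kappa$ and $W\le\kappa^2$.

Let $k<k'$. The part of $y_k$ that comes from trajectories with $k+\Delta_k(\tau)\le k'$ is $\mathcal F_{k'}$-measurable, so its product with $y_{k'}$ has mean zero. The remaining part has size at most $2G\,p_k(\Delta_k>k'-k)$. Summing over $k'$,
$$\mathbb EX^2\le4\eta^2G^2\,\mathbb E\sum_k\big(1+2\langle p_k,\Delta_k-1\rangle\big)\le8\,\mathbb EW.$$
Since $|X-17W|\le1$ and $578W\le1$,
$$\mathbb Ee^{X-17W}\le1-17\,\mathbb EW+2\,\mathbb EX^2+578\,\mathbb EW^2\le1.\qquad∎$$

### B.6 Proof of Lemma 6.5

Let $w_k'\propto q^\circ\exp(\eta\sum_{i<k}\tilde g_i)$ be the weights without delay. Hoeffding's lemma gives $\log\langle w_k',e^{\eta\tilde g_k}\rangle\le\eta\langle w_k',\tilde g_k\rangle+2\eta^2G^2$. Summing over $k$ and applying (3.1),
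$$\sum_k\langle q^\pi-w_k',\tilde g_k\rangle\le L/\eta+2\eta G^2K.\tag{B.9}$$
Let $m_k(\tau)=\#\{i<k:i+\Delta_i(\tau)>k\}$ count the pending scores. Then $w_k'\propto w_ke^F$ with $|F|\le2\eta Gm_k\le\kappa$, so
$$\|w_k'-w_k\|_1\le2e^\kappa\langle w_k,|e^F-1|\rangle\le6\eta G\langle w_k,m_k\rangle.$$
Every pending index $i$ lies in the block of $k$, so $w_k\le2w_i$. Hence $\sum_k\langle w_k,m_k\rangle\le2\mathcal D$, and $\sum_k\langle w_k'-w_k,\tilde g_k\rangle\le24\eta G^2\mathcal D$. Add this to (B.9) and use $K\le\mathcal D$. ∎

### B.7 Proof of Lemma 6.6

Let $V$ take values in an interval of length $1$. Split the sum $\sum(p'-p)(V-\langle p,V\rangle)$ according to whether $|p'-p|\le p$. Using the Cauchy–Schwarz inequality on the first part gives
$$|\langle p'-p,V\rangle|\le\sqrt{2\chi(p',p)\mathrm{Var}_pV}+2\chi(p',p).\tag{B.10}$$
Let $U$ be the value process of $f-\langle q_k,f\rangle$ under $(\pi^k,\tilde P_k)$. Taking all expectations under $q_k$, put
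$$e_h=U(\tau_h^+)-\mathbb E[U(\tau_{h+1})|\tau_h^+],\qquad v_h=\mathrm{Var}(U(\tau_{h+1})|\tau_h^+),\qquad x=\mathbb E\sum_h|e_h|.$$
Then $\langle\tilde q_k-q_k,f\rangle=\mathbb E\sum_he_h$. Since $|U|\le1$ and $\mathbb EU(\tau_h^+)^2\ge\mathbb EU(\tau_h)^2$,
$$\mathbb Ev_h\le\mathbb E\big[U(\tau_{h+1})^2-U(\tau_h)^2+2|e_h|\big].$$
Thus $\mathbb E\sum_hv_h\le\mathrm{Var}f+2x$. By (B.10) and the Cauchy–Schwarz inequality,
$$x\le\sqrt{2\Omega_k(\mathrm{Var}f+2x)}+2\Omega_k\le\sqrt{2\Omega_k\mathrm{Var}f}+x/2+4\Omega_k.$$
Rearranging proves the lemma. ∎

### B.8 Proof of Lemma 6.7

Fix $h$ and work on $\mathcal E$. Let $p_i=P_h(\cdot|z_h^i)$ and $\psi_i(s')=(P_{\theta^{(j)}}(s'|z_h^i))_{j\le d'}$. Set $\rho^2=33\beta$, $\Sigma_1=I/(4d)$ and
$$\Sigma_{i+1}=\Sigma_i+\Xi_i,\qquad\Xi_i=\sum_{s':\,\psi_i(s')\ne0}\frac{\psi_i(s')\psi_i(s')^\top}{p_i(s')+\rho\|\psi_i(s')\|_{\Sigma_i^{-1}}}.$$
Take $\theta\in\mathcal C_{k,h}$. Let $v\in[-2,2]^{d'}$ be the coordinates of $\theta-\theta_h$ in the spanner, so that $P_\theta(s'|z_h^i)-p_i(s')=\langle\psi_i(s'),v\rangle$. Write $\chi_i=\chi(P_\theta(\cdot|z_h^i),p_i)$. Since $(\sqrt p+\sqrt{p'})^2\le4(p+|p'-p|)$, we have $\chi\le8D^2$. Lemma 4.1(b) then gives $\sum_{i<k}\chi_i\le32\beta$.

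We claim that for all $i\le k$,
$$\|v\|_{\Sigma_i}^2\le1+\sum_{j<i}\chi_j\le\rho^2.$$
This holds for $i=1$. If it holds for $i$, then $|\langle\psi_i(s'),v\rangle|\le\rho\|\psi_i(s')\|_{\Sigma_i^{-1}}$ for all $s'$. So $v^\top\Xi_iv\le\chi_i$, which completes the induction.

The map $t\mapsto t^2/(p+t)$ is increasing, so the claim at $i=k$ gives $\chi_k\le\rho^2\operatorname{tr}(\Sigma_k^{-1}\Xi_k)$. Since also $\chi_k\le2\le\rho^2$,
$$\omega_{k,h}(z_h^k)\le\rho^2\min\{1,\operatorname{tr}(\Sigma_k^{-1}\Xi_k)\}\le2\rho^2\log\frac{\det\Sigma_{k+1}}{\det\Sigma_k}.$$
To bound the final determinant, note that $\|\psi\|_{\Sigma^{-1}}\ge\|\psi\|_2/\sqrt{\operatorname{tr}\Sigma}$ and $\sum_{s'}\|\psi_i(s')\|_2\le d$. Hence $\operatorname{tr}\Xi_i\le d\sqrt{\operatorname{tr}\Sigma_i}$. So $\sqrt{\operatorname{tr}\Sigma_i}$ grows by at most $d/2$ per episode, and $\operatorname{tr}\Sigma_{K+1}\le d^2K^2$. Therefore
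$$\sum_k\omega_{k,h}(z_h^k)\le66\beta d\log(4d^3K^2)\lesssim d^2\iota^2.$$
Apply the second inequality of (B.1), with $b=2$ and confidence $\delta/H$, and sum over $h$. ∎
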